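\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{theorem}[thm]{Theorem}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Class Weight Paths]{Class Weight Paths, Whole Classification Trees, and the Capacity of Quantized Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study what the class weight can do to an entire binary classification tree. Zimmermann showed that, for the entropy and the Gini impurity, it moves a single split monotonically. For one categorical feature with $n$ values, we show that a chain of at most $(k-1)(n-k)+1$ trees contains an optimal $k$-leaf tree for every class weight. This solves a problem of Kurkoski and Yagi: the input distribution and $k$-level quantizer of a binary-input channel with $n$ sorted outputs can be jointly optimized, to within $\eps$, in $O(kn\log^2(1/\eps))$ operations. For greedy trees on several features we prove a dichotomy. Either the impurity function is cost-insensitive and the weight never changes a split, or the tree can be made to evaluate any Boolean circuit on the binary digits of the rescaled weight. For the entropy and the Gini impurity it follows that $n$ weighted points can produce $2^{\Theta(n)}$ different trees, and that tuning this one parameter is NP-hard even approximately.
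\end{abstract}

\maketitle

\section{Introduction}

When a decision tree \cite{BFOS} is grown on imbalanced data, or for unequal error costs, the usual adjustment is to multiply the weights of the Class 1 points by a factor $w$. As $w$ runs over $(0,\infty)$ one obtains a family of trees, which we call the {\it class weight path}. A user who searches along this path relies on the answers to two questions:
\begin{itemize}
\item Does the tree move in a predictable direction as $w$ increases?
\item How many trees lie on the path, and can the best of them be found efficiently?
\end{itemize}

Zimmermann \cite{Zi} answered the first question for a single split. He ordered impurity functions by their preference for purity in Class 1 and identified class weighting with a transformation $T_w$ of the impurity function. He then showed that $T_w$ moves the entropy and the Gini impurity monotonically in his order, and classified the cost-insensitive impurity functions, whose splits ignore $w$. These results concern one node at a time. Sakho, Malherbe, and Scornet \cite{SMS} recently studied weighted Gini trees on one feature, and showed for a linear regression function that weighting lowers the first threshold. Balcan and Sharma \cite{BS} bounded the sample complexity of tuning parametrized splitting criteria. Outside of trees, cost paths have been computed for support vector machines \cite{BHH}, and regularization paths are known to be exponentially long in the worst case \cite{GJM,MY}.

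The second question also arises in information theory. Quantizing the $n$ outputs of a binary-input channel to $k$ levels amounts to growing a $k$-leaf tree with the entropy, and the input distribution is a class weight. For a fixed input distribution, Kurkoski and Yagi \cite{KY14} found the best quantizer by dynamic programming, and Iwata and Ozawa \cite{IO} reduced the cost to $O(kn)$. Finding the capacity requires optimizing the input distribution as well. For this nonconvex problem Kurkoski and Yagi \cite{KY12} gave an algorithm that either finds the optimum or declares failure, and Nguyen and Nguyen \cite{NN} gave a search procedure for $k=2$. Trying all threshold quantizers takes time exponential in $k$, and trying a grid of input distributions takes time exponential in the number of digits required. We know of no earlier algorithm that is polynomial in both.

In this paper we answer both questions for whole trees, first on one categorical feature and then on arbitrary features.

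On one categorical feature, Zimmermann's order controls every threshold of the optimal tree and of the greedy tree (Theorem \ref{thm:mono}, Corollary \ref{cor:greedy}). The path of optimal trees is therefore short and can be traced quickly (Theorem \ref{thm:path}). This solves the capacity problem within a factor $\log^2(1/\eps)$ of the cost in \cite{IO} (Theorem \ref{thm:capacity}). The monotonicity step has close antecedents in economics. Tian \cite{Ti} and Lyu, Suen, and Zhang \cite{LSZ} showed that optimal divisions of an interval move monotonically under likelihood ratio shifts of a density or of a curvature. Our proof of that step uses the methods of Topkis \cite{To} and of Quah and Strulovici \cite{QS}, and we include it because we need a version with atoms, ties, and error bounds. What we add is its use along the class weight path and the resulting algorithms.

With several features, every impurity function that is not cost-insensitive lets the weight drive an arbitrary computation (Theorem \ref{thm:dichotomy}). We deduce the worst-case length of the path and the hardness of tuning the weight (Corollaries \ref{cor:hard}, \ref{cor:length}). The general idea of making an algorithm carry out a hard computation as a side effect appears, for example, in work of Disser and Skutella \cite{DS} on the simplex method.

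Section \ref{sec:prelim} fixes notation and recalls what we need from \cite{Zi}. Section \ref{sec:cost} describes trees on one feature by their cost curves, and Section \ref{sec:compare} compares these trees for different impurity functions. Section \ref{sec:capacity} treats the path and the capacity problem. Section \ref{sec:several} proves the dichotomy, and Section \ref{sec:remarks} comments on the scope of the results.

\section{Terminology, Conventions, and Background}\label{sec:prelim}

A {\it dataset} is a finite set of points, each having a positive weight, a feature vector, and a class, either 0 (negative) or 1 (positive). The {\it prevalence} of a set of points is the fraction of its weight that lies in Class 1. The words increasing and decreasing are meant in the weak sense, and logarithms are natural.

Following \cite{Zi}, an {\it impurity function} is a continuous $f:[0,1]\to\mathbb R$ with $f(0)=f(1)=0$ that is $C^3$ with $f''<0$ on $(0,1)$. Examples are the entropy $H(p)=-p\log p-(1-p)\log(1-p)$ and the Gini impurity $2p(1-p)$. A set of weight $W$ and prevalence $c$ has {\it total impurity} $Wf(c)$. The {\it gain} of a split is the total impurity of the node minus that of its two children.

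\begin{definition}
We write $f\succeq g$ if $f''/g''$ is increasing on $(0,1)$. For $w>0$ let
$$
T_wf(p)=(1+(w-1)p)\,f\!\left(\frac{wp}{1+(w-1)p}\right).
$$
We say $f$ {\it respects class weighting} if $T_vf\succeq T_wf$ whenever $v\le w$. We say $f$ is {\it cost-insensitive} if every $T_wf$ is a constant multiple of $f$.
\end{definition}

\begin{proposition}[Zimmermann \cite{Zi}]\label{prop:Z}
Let $f,g$ be impurity functions.
\begin{enumerate}
\item We have $f\succeq g$ if and only if the following holds for all pairs of splits of a node of prevalence $c$, with child prevalences $a_i<c<b_i$ and $b_1<b_2$: if the second split is at least as good as the first for $g$, then it is also at least as good for $f$.
\item $T_wf$ is an impurity function, and $T_vT_w=T_{vw}$. The total impurity of a set for $T_wf$ equals its total impurity for $f$ after the Class 1 weights are multiplied by $w$.
\item The entropy and the Gini impurity respect class weighting.
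\item The cost-insensitive impurity functions of class $C^4$ are the positive multiples of $f_\alpha(p)=p^\alpha(1-p)^{1-\alpha}$, $0<\alpha<1$. If $\alpha\ge\beta$ then $f_\alpha\succeq f_\beta$.
\end{enumerate}
\end{proposition}

\section{Cost Curves for a Single Feature}\label{sec:cost}

The facts in this section are known; see \cite{Sc,DH} for mixtures and cost curves, \cite{BFOS,BDKN,KY14} for Lemma \ref{lem:interval}, and \cite{IO} for Lemma \ref{lem:monge} in the case of the entropy. We derive them in the form used later.

Let $d\mu_f=-f''(t)\,dt$. The Green's function of the interval gives
\begin{equation}\label{eq:mix}
f(p)=\int_0^1\min\{(1-t)p,\;t(1-p)\}\,d\mu_f(t).
\end{equation}
(Apply the usual formula on $[\delta,1-\delta]$ and use monotone convergence.) Suppose a false positive costs $t$ and a false negative costs $1-t$. The {\it cost curve} $R(t)$ of a partition is the least total cost of a labeling of its parts. By (\ref{eq:mix}), the total impurity of the partition is $\int R\,d\mu_f$.

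Until Section \ref{sec:several} the data have one categorical feature, and a split may group the categories in any way. Category $i$ has Class 1 weight $P_i$, Class 0 weight $N_i$, and prevalence $p_i$. We merge categories of equal prevalence and sort, so that $p_1<\dots<p_n$. Fix $2\le k<n$.

\begin{definition}
A {\it cut vector} is an integer vector $x$ with $0=x_0<x_1<\dots<x_k=n$. Its {\it leaves} are the intervals of categories $(x_{r-1},x_r]$. Let $C_f(i,j)$ be the total impurity of $(i,j]$, and put
$$
I_f(x)=\sum_{r=1}^kC_f(x_{r-1},x_r),\qquad e_f(x)=I_f(x)-\min_yI_f(y).
$$
We call $x$ {\it optimal} for $f$ if $e_f(x)=0$. Cut vectors are ordered coordinatewise, with minimum $x\wedge y$ and maximum $x\vee y$.
\end{definition}

The cost of calling the first $i$ categories negative and the others positive is
$$
L_i(t)=(1-t)\sum_{j\le i}P_j+t\sum_{j>i}N_j .
$$
Since $L_i-L_{i-1}=(P_i+N_i)(p_i-t)$, these lines have two properties:
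\begin{enumerate}
\item[(L1)] for $i\le j$, the difference $L_j-L_i$ is decreasing in $t$;
\item[(L2)] for fixed $t$, the sequence $L_0(t),\dots,L_n(t)$ first decreases and then increases.
\end{enumerate}
The leaves of a cut vector have increasing prevalences, so its cost curve is
\begin{equation}\label{eq:R}
R_x(t)=\min_{0\le r\le k}L_{x_r}(t).
\end{equation}

\begin{lemma}\label{lem:interval}
No partition of the categories into at most $k$ parts has total impurity below $\min_xI_f(x)$, even if a category may be shared among parts in arbitrary proportions.
\end{lemma}

\begin{proof}
Sort the parts by prevalence. The cost curve is the minimum of $L_0$, $L_n$, and at most $k-1$ further lines, each the cost of calling an initial group of parts negative. Calling negative the same total weight, taken from the lowest categories, costs no more at any $t$. So each further line lies above a convex combination of some $L_{i-1}$ and $L_i$. The integral of the minimum is increasing and concave in each line. We may therefore replace the lines one at a time by lines $L_i$ without increasing it. Finally we add cuts until there are $k$ leaves.
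\end{proof}

Thus an optimal cut vector is an optimal tree with $k$ leaves, and merging categories of equal prevalence lost nothing.

\begin{lemma}\label{lem:monge}
For $i\le i'<j\le j'$ we have
\begin{equation}\label{eq:monge}
C_f(i,j)+C_f(i',j')\le C_f(i,j')+C_f(i',j).
\end{equation}
Consequently $I_f(x\wedge y)+I_f(x\vee y)\le I_f(x)+I_f(y)$ for all cut vectors $x,y$.
\end{lemma}

\begin{proof}
The least cost of labeling $(i,j]$ is $t\sum_{i<l\le j}N_l-L_i+\min(L_i,L_j)$. The first two terms cancel in (\ref{eq:monge}), so by (\ref{eq:mix}) it is enough to show, for each $t$, that
$$
\min(L_i,L_j)+\min(L_{i'},L_{j'})\le\min(L_i,L_{j'})+\min(L_{i'},L_j).
$$
Let $l$ minimize $L_l(t)$ and apply (L2). If $l\le i'$, then $L_{i'}\le L_j\le L_{j'}$, so the second terms on the two sides agree and the first terms are correctly ordered. The case $l\ge j$ is symmetric. Otherwise $L_{i'}\le L_i$ and $L_j\le L_{j'}$, and the inequality is the supermodularity of $\min$.

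For the last claim, compare the $r$th terms of the four sums. They balance unless one of $(x_{r-1},x_r]$ and $(y_{r-1},y_r]$ contains the other, in which case (\ref{eq:monge}) applies.
\end{proof}

\section{Comparison of Whole Trees for Different Impurity Functions}\label{sec:compare}

The cost curves of two single splits cross at most once, which is one way to explain Proposition \ref{prop:Z}(1). The cost curves of two trees can cross many times. If one of the trees is optimal, however, the crossings cannot accumulate against it.

\begin{lemma}\label{lem:tail}
Let $u\le x$ be cut vectors and let $g$ be an impurity function. Then for every $\tau\in[0,1]$,
$$
\int_\tau^1(R_u-R_x)\,d\mu_g\ge-e_g(x).
$$
\end{lemma}

\begin{proof}
Suppose first that $R_x(\tau)\le R_u(\tau)$. Choose $r$ with $R_x(\tau)=L_{x_r}(\tau)$. The set $\{x_0,\dots,x_r,u_{r+1},\dots,u_k\}$ contains $0$, $n$, and at most $k-1$ other numbers. So it is contained in the set of entries of some cut vector $z$.

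For $j>r$ we have $L_{x_r}\le L_{x_j}$ at $\tau$, and hence on $[0,\tau]$ by (L1). By (\ref{eq:R}), $R_z\le R_x$ on $[0,\tau]$. For $j\le r$ we have $u_j\le x_r$ and $L_{x_r}(\tau)\le R_u(\tau)\le L_{u_j}(\tau)$. By (L1), $L_{x_r}\le L_{u_j}$ on $[\tau,1]$, and so $R_z\le R_u$ there. Therefore
$$
-e_g(x)\le I_g(z)-I_g(x)\le\int_\tau^1(R_u-R_x)\,d\mu_g.
$$

Now suppose $R_x(\tau)>R_u(\tau)$. Both curves vanish at $0$, so there is a largest $\tau'<\tau$ at which they agree. The integrand is negative on $(\tau',\tau]$. The integral from $\tau$ is thus at least the integral from $\tau'$, to which the first case applies.
\end{proof}

\begin{theorem}\label{thm:mono}
Let $f,g$ be impurity functions. Then $f\succeq g$ if and only if the following holds for every categorical feature and every $k$: if $x$ is optimal for $g$ and $y$ is optimal for $f$, then $x\wedge y$ is optimal for $g$ and $x\vee y$ is optimal for $f$.

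Moreover, if $f\succeq g$ and $1/\Lambda\le f''/g''\le\Lambda$, then all cut vectors $x,y$ satisfy
\begin{equation}\label{eq:robust}
e_f(x\vee y)\le e_f(y)+\Lambda e_g(x),\qquad e_g(x\wedge y)\le e_g(x)+\Lambda e_f(y).
\end{equation}
\end{theorem}

\begin{proof}
$(\Rightarrow)$ Let $h=f''/g''$ and $u=x\wedge y$. By Lemma \ref{lem:monge} and Fubini's theorem,
$$
e_f(x\vee y)-e_f(y)\le I_f(x)-I_f(u)=\int_0^{\sup h}\int_{\{h>\lambda\}}(R_x-R_u)\,d\mu_g\,d\lambda .
$$
Each set $\{h>\lambda\}$ is an interval with right endpoint $1$. By Lemma \ref{lem:tail} the inner integral is at most $e_g(x)$. This proves both assertions about $x\vee y$. Exchanging the two classes gives the assertions about $x\wedge y$.

$(\Leftarrow)$ Suppose $f\not\succeq g$. Proposition \ref{prop:Z}(1) gives two splits with $b_1<b_2$ such that $g$ weakly prefers the second and $f$ strictly prefers the first. Then $a_1<a_2$, since otherwise concavity would make the second split at least as good for $f$. For a node of weight $1$, the children of prevalence $a_i$ have weights $\lambda_i=(b_i-c)/(b_i-a_i)$, and $\lambda_1<\lambda_2$.

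Take three categories with weights $\lambda_1$, $\lambda_2-\lambda_1$, $1-\lambda_2$ and prevalences $a_1,p,b_2$, where $p$ makes the overall prevalence equal to $c$. The first two categories average to $a_2$ and the last two average to $b_1$, so $a_2<p<b_1$. The two cut vectors for $k=2$ are the given splits. The larger is optimal for $g$ but not for $f$, which contradicts the stated property.
\end{proof}

Taking $f=g$ shows that each $f$ has a largest optimal cut vector. We denote it by $x(f)$.

\begin{corollary}\label{cor:chain}
\begin{enumerate}
\item If $f\succeq g$, then $x(f)\ge x(g)$. In particular, for every $r$, the $r$th leaf of $x(f)$ has prevalence at least that of the $r$th leaf of $x(g)$.
\item Let $f\succeq\varphi\succeq g$, and let $x\le y$ be optimal for $g$ and $f$, respectively. Then some $z$ with $x\le z\le y$ is optimal for $\varphi$.
\item On a family of impurity functions that is totally ordered by $\succeq$, the vector $x(f)$ takes at most $(k-1)(n-k)+1$ values.
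\end{enumerate}
\end{corollary}

\begin{proof}
(1) The vector $x(f)\vee x(g)$ is optimal for $f$, and the prevalence of $(i,j]$ increases in both $i$ and $j$. (2) Apply Theorem \ref{thm:mono} twice to see that $(x(\varphi)\vee x)\wedge y$ is optimal for $\varphi$. (3) The values form a chain, and each of the $k-1$ free coordinates satisfies $r\le x_r\le n-k+r$.
\end{proof}

Greedy trees obey the same comparison. Let $m_f(i,j)$ be the largest optimal cut for a single split of the node $(i,j]$. If $j-i\le1$, put $m_f(i,j)=j$. With this convention, splitting recursively from $(0,n]$ assigns a cut to every position of the infinite binary tree.

\begin{corollary}\label{cor:greedy}
If $f\succeq g$, then at every position the cut of the greedy tree for $f$ is at least the cut of the greedy tree for $g$.
\end{corollary}

\begin{proof}
By induction on depth, it is enough to show that $m_g(i,j)\le m_f(i,j)\le m_f(i',j')$ whenever $i\le i'$ and $j\le j'$. The first inequality is Corollary \ref{cor:chain}(1) with $k=2$, and is trivial if $j-i\le2$. The second is immediate if either node has at most one category. Otherwise suppose $m=m_f(i,j)$ exceeds $m'=m_f(i',j')$, so that $i\le i'<m'<m<j\le j'$. Two applications of (\ref{eq:monge}) show that exchanging the cuts $m$ and $m'$ does not increase the combined impurity of the two splits. Hence $m$ is also optimal for $(i',j']$, contradicting the maximality of $m'$.
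\end{proof}

So for the entropy and the Gini impurity, raising the weight of Class 1 can only lower each threshold of the tree.

\section{The Class Weight Path and the Capacity of a Quantized Channel}\label{sec:capacity}

We count arithmetic operations, comparisons, logarithms, and evaluations of impurity functions at unit cost, and we assume that the categories are already sorted. Bit complexity is treated in Remark \ref{rem:bits}.

\begin{theorem}\label{thm:path}
Let $g_1\preceq g_2\preceq\dots\preceq g_G$ be impurity functions, with $G\ge2$. In $O(kn\log G)$ operations one can compute cut vectors $x^{(1)}\le\dots\le x^{(G)}$ such that each $x^{(j)}$ is optimal for $g_j$. They are output as $x^{(1)}$ together with a list of at most $(k-1)(n-k)$ changes of single coordinates.
\end{theorem}

\begin{proof}
Consider first the minimization of $I_g(z)$ over a box $x\le z\le y$. This is a shortest path problem whose $r$th layer is $[x_r,y_r]$. By (\ref{eq:monge}), the matrix searching algorithm of \cite{SMAWK} passes from one layer to the next in time linear in their sizes, exactly as in \cite{IO}. A coordinate with $x_r=y_r$ is fixed and separates the problem into independent pieces. If we store only the other coordinates and their neighbors, the minimization costs $O(\|y-x\|_1)$. In particular an unrestricted minimization costs $O(kn)$.

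Compute optimal vectors $x^{(1)}$ for $g_1$ and $y$ for $g_G$. Set $x^{(G)}=x^{(1)}\vee y$, which is optimal by Theorem \ref{thm:mono}. Now proceed recursively. Given $x^{(i)}\le x^{(j)}$, stop if $j=i+1$. Stop also if $x^{(i)}=x^{(j)}$, since by Corollary \ref{cor:chain}(2) this vector is optimal at all indices in between. Otherwise let $l=\lfloor(i+j)/2\rfloor$, let $x^{(l)}$ minimize $I_{g_l}$ over the box $x^{(i)}\le z\le x^{(j)}$, and recurse on both halves. By Corollary \ref{cor:chain}(2), $x^{(l)}$ is optimal among all cut vectors.

The boxes at one depth of the recursion lie between consecutive members of a chain. Their sizes $\|x^{(j)}-x^{(i)}\|_1$ therefore sum to at most $(k-1)(n-k)$. There are $O(\log G)$ depths.
\end{proof}

A binary-input channel produces output $i$ with probability $P_i$ on input $1$ and with probability $N_i$ on input $0$. We regard its outputs as categories. A {\it quantizer} $Q$ is a possibly randomized map from the outputs to $k$ levels. Let $\mathcal I(\pi,Q)$ be the mutual information between input and level when input $1$ has probability $\pi$. The {\it quantized capacity} is
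$$
\mathcal C_k=\max_{\pi,Q}\mathcal I(\pi,Q).
$$

We use two facts. The first is Majani's theorem \cite{Ma} that every binary-input discrete channel attains its capacity at some $\pi\in[1/e,1-1/e]$. The second is that a nonnegative concave function $\psi$ on $(0,1)$ satisfies, for even $G$,
\begin{equation}\label{eq:grid}
\max_{0<j<G}\psi(j/G)\ge(1-2/G)\sup\psi .
\end{equation}
To see this, round the argument toward $1/2$ and use concavity between it and the far endpoint.

We can now prove our first main theorem.

\begin{theorem}\label{thm:capacity}
For every binary-input channel with $n$ outputs there is a chain of at most $(k-1)(n-k)+1$ cut vectors that contains an optimal quantizer for every input distribution. For $0<\eps<1/2$, a pair $(\pi,Q)$ with $\mathcal I(\pi,Q)\ge\mathcal C_k-\eps$ can be found in $O(kn\log^2(1/\eps))$ operations.
\end{theorem}

\begin{proof}
Let $0<\pi<1$ and $w=\pi/(1-\pi)$. The conditional entropy of the input given the level is the total impurity, for $H$, of the data with class weights $\pi P_i$ and $(1-\pi)N_i$. By Lemma \ref{lem:interval} we need only consider cut vectors, and Proposition \ref{prop:Z}(2) gives
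$$
\mathcal I(\pi,x)=H(\pi)-(1-\pi)I_{T_wH}(x).
$$
A direct computation shows that $(T_wH)''(p)=-w/\bigl(p(1-p)(1+(w-1)p)\bigr)$. For $v<w$ the ratio
\begin{equation}\label{eq:ratio}
\frac{(T_vH)''(p)}{(T_wH)''(p)}=\frac vw\cdot\frac{1+(w-1)p}{1+(v-1)p}
\end{equation}
increases from $v/w$ to $1$. The first assertion now follows from Corollary \ref{cor:chain}(3).

For the second, let $G$ be the least even integer above $4/\eps$. Apply Theorem \ref{thm:path} to the functions $T_wH$ for $\pi=j/G$, listed in decreasing order of $\pi$. Mutual information is concave in $\pi$ and at most $\log2$. So by (\ref{eq:grid}), one of the $O(kn)$ listed vectors has capacity at least $\mathcal C_k-\eps/2$.

It remains to approximate all their capacities. Put $s=2\pi-1$. For a leaf with class weights $P,N$, put $m=(P+N)/2$ and $\beta=(P-N)/(P+N)$. This leaf has probability $m(1+s\beta)$ and contributes
$$
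\pi P\log P+(1-\pi)N\log N-m(1+s\beta)\log\bigl(m(1+s\beta)\bigr)
$$
to the mutual information. Expanding $(1+s\beta)\log(1+s\beta)$ gives
$$
\mathcal I(\pi,x)=A+Bs-\sum_{j\ge2}\frac{(-s)^j}{j(j-1)}M_j,\qquad M_j=\sum_{\text{leaves}}m\beta^j,
$$
where $A$ and $B$ are also sums over leaves, and $|M_j|\le1$.

By Majani's theorem we may restrict to $|s|\le1/2$. There, truncating at degree $q$ causes an error of at most $2^{-q}$. The truncation has second derivative $-\sum_{\text{leaves}}m\beta^2\sum_{j=0}^{q-2}(-s\beta)^j$, which lies in $[-2,0]$. Choose $q=O(\log(1/\eps))$ with $2^{-q}\le\eps/8$. Bisection on the derivative then maximizes the truncation to within $\eps/4$ in $O(\log^2(1/\eps))$ operations.

Changing one coordinate of $x$ alters two leaves, so the coefficients can be updated in $O(q)$ operations. We run through the list in this way and return the best pair found. The total loss is at most $\eps/2+2(\eps/8)+\eps/4=\eps$.
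\end{proof}

\begin{remark}\label{rem:bits}
For a channel with rational entries, the problem is solvable in time polynomial in the input length and $\log(1/\eps)$ on a Turing machine. Use ordinary dynamic programming with rounded logarithms, so that each computed vector is within $\eta$ of the best in its box. The vectors still form a chain, so the bound on the number of boxes is unchanged. By (\ref{eq:ratio}) we may take $\Lambda=G^2$ in (\ref{eq:robust}). If the two corners of a box have excess at most $E$, the proof of Corollary \ref{cor:chain}(2) shows that the new vector has excess at most $2G^2E+\eta$. All excesses are therefore at most $\eta\,G^{O(\log G)}$, and $\log(1/\eta)=O(\log^2G)$ suffices.
\end{remark}

\begin{remark}\label{rem:exact}
If we may solve equations in one real unknown, the path can be found exactly by the method of Eisner and Severance \cite{ES}. Suppose $f$ respects class weighting, and $x\le y$ are distinct and optimal at weights $w'>w''$, respectively. Find any $w\in[w'',w']$ at which they tie, and minimize over the box $x\le z\le y$ at $w$. If $x$ and $y$ are optimal at $w$, then by Corollary \ref{cor:chain}(2) $x$ is optimal on $[w,w']$ and $y$ is optimal on $[w'',w]$. Otherwise the minimizer is a new member of the chain, and we recurse on both sides. This ends after $O(kn)$ steps. Applied to $H$ on $[1/2,2]$, it expresses $\mathcal C_k$ as the largest of at most $(k-1)(n-k)+1$ ordinary capacities.
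\end{remark}

One might hope that a local search over $\pi$ would do as well. The next proposition rules this out, and also shows that our count is attained for $k=2$.

\begin{proposition}\label{prop:multi}
For each $n\ge3$ there is a channel with $n$ outputs for which, with $k=2$, the function $\max_Q\mathcal I(\pi,Q)$ has exactly $n-1$ global maximizers $\pi$. Each has its own unique optimal cut vector.
\end{proposition}

\begin{proof}
Represent a binary-output channel by its ROC point, the pair of probabilities of output $1$ under inputs $0$ and $1$. Fix $\mathcal C\in(0,\log2)$. Capacity is convex in the channel and vanishes only on the diagonal. So for each $\lambda\in[0,1]$, the segment from $(\lambda,\lambda)$ to $(0,1)$ contains exactly one channel of capacity $\mathcal C$. This channel and its unique optimal $\pi$ depend continuously on $\lambda$. At $\lambda=0$ and $\lambda=1$ we get a Z-channel and its mirror image, whose optimal values of $\pi$ lie on opposite sides of $1/2$.

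We can therefore choose $n-1$ such channels with distinct optimal values $\pi_j$. At $\pi_j$ the $j$th channel has strictly larger mutual information than the others. Mutual information is convex in the channel, so each chosen point is a vertex of the convex hull of all of them together with $(0,0)$ and $(1,1)$. Let $(N_i,P_i)$ be the $n$ edge vectors of the upper boundary of this hull. The cut vectors of the resulting channel give exactly the chosen channels.
\end{proof}

The cost-insensitive functions $f_\alpha$ form a second chain, and it corresponds to a second design problem. The {\it Chernoff information} of a quantizer $x$ is $\sup_\alpha(-\log I_{f_\alpha}(x))$. Its maximum over quantizers is the best error exponent for detection by many identical sensors \cite{Ts}.

\begin{corollary}
A $k$-level quantizer whose Chernoff information is at least $1-\eps$ times the maximum can be found in $O(k^2n\log(2/\eps))$ operations.
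\end{corollary}

\begin{proof}
The function $-\log I_{f_\alpha}(x)$ is nonnegative and concave in $\alpha$ by H\"older's inequality. By (\ref{eq:grid}) it is enough to consider $\alpha=j/G$ with $G$ even and of order $1/\eps$. Apply Theorem \ref{thm:path} using Proposition \ref{prop:Z}(4). For each of the $O(kn)$ listed vectors, find the best grid point by bisection in $O(k\log G)$ operations.
\end{proof}

\section{Class Weighting for Greedy Trees on Several Features}\label{sec:several}

We now consider datasets of $n$ points with $d$ real features, where a split compares one feature with a threshold. The {\it greedy tree at weight $w$} splits every node that contains both classes and can be split. It uses a split of largest gain for $f_w:=T_wf$, with ties broken by an order on the splits of the node that does not depend on $w$. Leaves are labeled by weighted majority. When counting trees we ignore the labels.

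We begin with what the single-split theory does imply.

\begin{proposition}\label{prop:upper}
If $f$ respects class weighting, the number of greedy trees on the class weight path is at most $\min\{3^n,dn^{2d+1}\}$. If all points have unit weight, it is $O(n^6)$ for every $d$.
\end{proposition}

\begin{proof}
The cost curve of a split is the minimum of three lines, two of which depend only on the node. So the difference $\Delta$ of the cost curves of two splits of one node changes sign at most once. If $\Delta\le0$ before $\tau\in(0,1)$ and $\Delta\ge0$ after it, then $\int\Delta h\,d\mu\ge h(\tau)\int\Delta\,d\mu$ for every positive increasing $h$. It follows that the sign of the difference of the two gains is monotone in $w$. (If $\Delta$ does not change sign, that sign is constant.)

Hence, at a given node, each split is chosen on an interval of weights. The tree is constant on each interval of the common refinement of these partitions of $(0,\infty)$. The number of trees is thus at most the number of pairs consisting of a possible node and a split of it, or is $1$ if there are none. There are at most $3^n$ such pairs. There are also at most $n^{2d}$ possible nodes, each with fewer than $dn$ splits.

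With unit weights, the comparison of two splits is determined by six integers between $0$ and $n$: the class counts of the node and of one child of each split. Each choice of these integers divides $(0,\infty)$ into at most three intervals.
\end{proof}

For the lower bounds we need to know how the gain responds to small changes. For $0\le p\le1$, $0<c<1$, and $0<a<b<1$, define
$$
D_w(p,c)=f_w(c)+f_w'(c)(p-c)-f_w(p),\qquad
\theta(w,a,b)=\frac{\int_a^bt\,f_w''(t)\,dt}{\int_a^bf_w''(t)\,dt}.
$$
Then $D_w(p,c)>0$ for $p\ne c$. If a node of prevalence $c$ has children of weights $W_1,W_2$ and prevalences $c_1,c_2$, the gain is
\begin{equation}\label{eq:gain}
W_1D_w(c_1,c)+W_2D_w(c_2,c).
\end{equation}
The number $\theta\in(a,b)$ is the point where the tangents to $f_w$ at $a$ and $b$ meet. It is therefore a $C^2$ function of $(w,a,b)$.

\begin{lemma}\label{lem:theta}
\begin{enumerate}
\item Suppose the children of a split have prevalences $0<a<b<1$. Moving weight of prevalence $t$ from the first child to the second changes the gain at the rate $A\,(t-\theta(w,a,b))$, where $A=f_w'(a)-f_w'(b)>0$.
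\item We have $\partial_a\theta>0$ and $\partial_b\theta>0$.
\item If $f$ is not cost-insensitive, then every open interval of weights contains a rational $w_*$ such that $\partial_w\theta(w_*,a,b)\ne0$ for some rational $a<b$ in $(0,1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Adding weight of prevalence $t$ to a set of prevalence $c$ changes its total impurity at the rate $f_w(c)+f_w'(c)(t-c)$. Subtract the value at $c=b$ from the value at $c=a$.

(2) We compute $\partial_a\theta=|f_w''(a)|(\theta-a)/A$ and $\partial_b\theta=|f_w''(b)|(b-\theta)/A$.

(3) Otherwise, by continuity, $\theta$ does not depend on $w$ in the interval. Dividing the two formulas in (2) shows that $f_w''(b)/f_w''(a)$ does not either. So the functions $T_wf$, for $w$ in the interval, are proportional. Since $T_v$ is linear and $T_vT_w=T_{vw}$, the function $T_vf$ is proportional to $f$ for all $v$ near $1$, and then for all $v>0$.
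\end{proof}

A {\it circuit} is a Boolean circuit with arbitrary gates of two inputs. Its size $|\Phi|$ counts its inputs, gates, and outputs. We identify an integer $0\le j<2^r$ with its string of $r$ binary digits. Our second main theorem says that the class weight either changes no split or can produce any behavior at all.

\begin{theorem}\label{thm:dichotomy}
Let $f$ be an impurity function and let $J\subset(0,\infty)$ be a compact interval with nonempty interior. If $f$ is cost-insensitive, the splits of the greedy tree never depend on $w$. Otherwise, for every circuit $\Phi:\{0,1\}^r\to\{0,1\}^m$ there exist a dataset, $m$ test points, and equally spaced weights $w_0<\dots<w_{2^r-1}$ in $J$ such that:
\begin{enumerate}
\item the greedy tree at weight $w_j$ gives the test points the labels $\Phi(j)$;
\item at every $w\in J$, the labels it gives them lie in the range of $\Phi$;
\item the dataset has $O(|\Phi|)$ points and $O(|\Phi|)$ binary features, and its weights are integers with $O(r+\log|\Phi|)$ bits.
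\end{enumerate}
The implied constants depend only on $f$ and $J$.
\end{theorem}

\begin{proof}
The cost-insensitive case is immediate. In the other case, fix $w_*$ in the interior of $J$ and $a<b$ as in Lemma \ref{lem:theta}(3). Derivatives of $\theta$ below are evaluated at $(w_*,a,b)$.

A {\it site} of given weight and prevalence means at most two points, one of each class, with the same feature vector. The dataset has one site of weight $1$ and prevalence $a$, the {\it bulk}, on which all features vanish. All other points will be light. The nodes containing the bulk form the {\it main branch}, and each split on this branch will perform one step of the computation.

\smallskip
{\it The dataset.} There are $S=O(|\Phi|)$ {\it stages}, in the following order: a {\it read} stage and then a {\it write} stage for each input $i=1,\dots,r$; one stage for each gate, in topological order; one stage for each output; and a {\it final} stage. A {\it wire} joins the stage that produces a bit to one stage that uses it. Each read stage has a wire to its write stage, each gate has two incoming wires, and each output has one. There are at most $2S$ wires.

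Let $\eps$ be a small power of $1/2$. Fix a rational $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:gamma}
D_w(b,a)\ge\gamma D_w(1,a)\ge\gamma^2D_w(0,a)\qquad\text{for all }w\in J.
\end{equation}
Besides the bulk, the dataset contains the following.
\begin{itemize}
\item For stage $s$, a site called its {\it core}, of weight $\gamma_s(S+1-s)\eps$ and prevalence $c_s$. Here $(\gamma_s,c_s)$ is $(\gamma,1)$ for output stages, $(\gamma^2,0)$ for the final stage, and $(1,b)$ otherwise.
\item For each wire $e$, two positive points $e^0,e^1$ of weight $\eps^2$, called {\it tokens}.
\item For each input $i$, a positive {\it memory point} of weight $2^{-i}\eps^2$.
\item For each input $i$, a site called the {\it probe}, of weight $\eps^4$ and prevalence $t_i$ chosen below.
\end{itemize}
Each stage has at most four {\it options}. An option is a set consisting of the core of that stage and the further points listed here.
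\begin{itemize}
\item Read stage $i$ has an option for each $v\in\{0,1\}$. It contains $e^{1-v}$ for every outgoing wire $e$, and it contains probe $i$ if $v=1$.
\item A gate with incoming wires $e_1,e_2$ has an option for each $(\alpha_1,\alpha_2)\in\{0,1\}^2$. It contains $e_1^{\alpha_1}$ and $e_2^{\alpha_2}$, and it contains $e^{1-v}$ for every outgoing wire $e$, where $v$ is the value of the gate at $(\alpha_1,\alpha_2)$.
\item A write or output stage with incoming wire $e$ has an option for each $\alpha\in\{0,1\}$, containing $e^\alpha$. Option $0$ of write stage $i$ also contains memory point $i$.
\item The final stage has one option, its core alone.
\end{itemize}
The features are the indicator functions of the options. Splitting on an option removes its remaining points from the main branch. We say a wire {\it carries} $v$ once $e^{1-v}$ has been removed while $e^v$ remains.

We write $O^*(\eps^j)$ for a quantity bounded by $CS^C\eps^j$, uniformly in $w\in J$, with $C$ depending only on $f$ and $J$. We take $\eps$ of order $C_1^{-1}S^{-C_1}2^{-r}$, where $C_1$ is a sufficiently large constant of the same kind.

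\smallskip
Claim 1: For every $w\in J$, the $s$th split on the main branch uses an option of stage $s$.

Proof of claim: Suppose this holds before step $s$. The current node contains the cores of stages $s,\dots,S$ and no others, and its prevalence is $a+O^*(\eps)$. Consider an option of a stage $s'\ge s$. Its remaining points have the weight of its core up to $O^*(\eps^2)$. Their prevalence is $b+O^*(\eps)$ if $c_{s'}=b$, and is exactly $c_{s'}$ otherwise. The large child contributes $O^*(\eps^2)$ to (\ref{eq:gain}), so the gain is
$$
(S+1-s')\,\eps\,\gamma_{s'}D_w(c_{s'},a)+O^*(\eps^2).
$$
An option of an earlier stage has lost its core and has gain $O^*(\eps^2)$. By (\ref{eq:gamma}), the leading term for $s'=s$ exceeds all the others by at least a constant times $\eps$. This proves the claim.

\smallskip
Claim 2: For every $w\in J$, each gate, write, or output stage uses the option indexed by the values that its incoming wires carry.

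Proof of claim: The options of such a stage consist of one common core and some positive points. The gain is strictly increasing in the weight of those positive points that remain. For a core of prevalence $b$ this follows from Lemma \ref{lem:theta}(1), since $\theta<1$. For a pure positive core the rate is $D_w(1,a')>0$, where $a'$ is the prevalence of the other child.

A token belongs only to options of the two stages that its wire joins. So all outgoing tokens are still present, and they contribute equally to all options. The matching option contains at least one more remaining incoming token than any other. A memory point weighs at most half as much as a token and cannot make up the difference. This proves the claim.

\smallskip
Let $v_1,\dots,v_r$ be the options used at the read stages. By Claim 2 and induction, the output wires carry $\Phi(v_1,\dots,v_r)$, and write stage $i$ removes its memory point exactly when $v_i=0$.

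Let test point $l$ have feature value $1$ on option $1$ of output stage $l$ and on the final option, and value $0$ elsewhere. If output $l$ is $1$, this point leaves the main branch at that stage and enters a pure positive leaf. Otherwise it leaves at the final stage and enters a pure negative leaf. This proves (2). For (1) we must choose the probes so that the read stages extract the digits of the weight.

\smallskip
{\it The probes.} Let $a_i<b_i$ be the child prevalences that option $0$ of read stage $i$ would produce if there were no probes and no memory point had been removed. Each stage removes the same total weight of tokens whatever the bits are. So $a_i$ and $b_i$ do not depend on the bits or on the probes, and they equal $a+O^*(\eps)$ and $b+O^*(\eps)$. Put $\kappa=(1-a)\partial_a\theta>0$. Let $t_i$ be a multiple of $\eps^3$ within $\eps^3$ of
$$
\theta(w_*,a_i,b_i)-\kappa\eps^2(1-2^{-i}).
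$$
For $u\in[0,1]$ let $w(u)=w_*-\kappa\eps^2u/\partial_w\theta$, which lies in $J$.

\smallskip
Claim 3: If $u=(j+\frac12)2^{-r}$, then at weight $w(u)$ the bits $v_1,\dots,v_r$ are the binary digits of $j$.

Proof of claim: The two options of read stage $i$ contain equal weights of tokens. As far as class weights are concerned, option $1$ is therefore obtained from option $0$ by moving the probe from the large child to the small one. The memory points removed so far have weight $\eps^2y$, where
$$
y=\sum_{l<i}(1-v_l)2^{-l}=1-2^{1-i}-\sum_{l<i}v_l2^{-l}.
$$
Throughout the move, the children have prevalences
$$
a'=a_i-(1-a)\eps^2y+O^*(\eps^3),\qquad b'=b_i+O^*(\eps^3).
$$
Since $\theta$ is $C^2$, we obtain $\theta(w(u),a',b')=\theta(w_*,a_i,b_i)-\kappa\eps^2(u+y)+O^*(\eps^3)$. Hence
$$
t_i-\theta(w(u),a',b')=\kappa\eps^2\Bigl(u-\sum_{l<i}v_l2^{-l}-2^{-i}\Bigr)+O^*(\eps^3).
$$
The expression in parentheses has absolute value at least $2^{-r-1}$, so by our choice of $\eps$ it determines the sign. By Lemma \ref{lem:theta}(1), $v_i=1$ exactly when it is positive. This is the recursion for the binary digits of $u$, and the claim follows.

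\smallskip
If $w(u)$ is increasing, Claim 3 proves (1). If it is decreasing, we apply the construction to $\Phi$ with its inputs negated, which replaces $j$ by $2^r-1-j$. Finally, all weights are rational with a common denominator of order $2^r\eps^{-7}$. Clearing it does not change the tree, and this proves (3).
\end{proof}

The same construction controls the error on the training data itself. The {\it balanced error} of a tree is the average of its error rates on the two classes of the dataset.

\begin{corollary}\label{cor:hard}
Let $f$ be the entropy or the Gini impurity, let $J$ be as in Theorem \ref{thm:dichotomy}, and fix $0<\eta<1/4$. Given a dataset with integer weights written in binary and a depth limit, it is NP-hard to distinguish between the following cases:
\begin{enumerate}
\item for some $w\in J$, the greedy tree of that depth has balanced error at most $\eta$;
\item for every $w\in J$, it has balanced error at least $1/2-\eta$, however its leaves are labeled.
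\end{enumerate}
For fully grown trees, it is NP-hard to decide whether some $w\in J$ classifies a given test point correctly.
\end{corollary}

\begin{proof}
Neither function is cost-insensitive. For both, the numbers $t_i$ can be computed in polynomial time. Let $\Phi$ be a circuit with one output. By Theorem \ref{thm:dichotomy}, some $w\in J$ labels the test point positive if and only if $\Phi$ is satisfiable. This proves the last assertion.

For the first assertion we modify the dataset. Let $e$ be the output wire. Replace the output and final stages by a single last stage $S$, with a core of weight $\eps$ and prevalence $b$. Its only option contains this core, all probes, all memory points, and all tokens other than $e^0$. Add the indicator of $e^0$ as a feature. Add two more binary features $\xi_1,\xi_2$ that vanish outside the bulk. Divide the bulk into four points, one for each value of $(\xi_1,\xi_2)$. The two with $\xi_1\ne\xi_2$ are positive with weight $a/2$, and the other two are negative with weight $(1-a)/2$.

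The new features have gain $O^*(\eps^2)$ on the main branch, so Claims 1--3 still hold. If the circuit outputs $1$, the node after stage $S$ is the bulk alone, and two more levels classify it perfectly. If it outputs $0$, the node also contains $e^0$. Removing $e^0$ has gain of order $\eps^2$, while $\xi_1$ and $\xi_2$ have gain $O(\eps^4)$. So the next level removes $e^0$, and the level after that divides both classes of the bulk evenly. The balanced error on the bulk is then $1/2$ for every labeling. The points outside the bulk have total weight $O^*(\eps)$. The depth limit $S+2$ and a sufficiently small $\eps$ complete the reduction.
\end{proof}

Theorem \ref{thm:dichotomy} uses many features. When the number of features is fixed, the path has polynomial length by Proposition \ref{prop:upper}. The degree must grow linearly with $d$.

\begin{proposition}\label{prop:fixed}
If $f$ is not cost-insensitive, then for all $d\ge1$ and $m\ge2$ some dataset with $d$ features and $O(d^2m)$ points has at least $m^d$ greedy trees on its class weight path.
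\end{proposition}

\begin{proof}
Keep $w_*,a,b$ and the bulk from the proof of Theorem \ref{thm:dichotomy}, and let $\theta_*=\theta(w_*,a,b)$. We let $\eps\to0$ with $d$ and $m$ fixed. For $i\le d$ put $\kappa_i=(b-\theta_*)\partial_b\theta/(d+1-i)>0$, and put $\kappa_{d+1}=1$.

For each $i\le d$, take a core of weight $(d+1-i)\eps$ and prevalence $b$. For $1\le i<l\le d+1$ and $1\le j<m$, take a site $Q_{ijl}$ of weight $\eps^2m^{-i}/\kappa_l$ and prevalence $\theta_*+\eps\tau_{ij}$, with $\tau_{ij}$ chosen below. Feature $i$ equals $m$ on core $i$ and on all sites $Q_{hji}$ with $h<i$. It equals $m-j$ on the {\it layer} $\bigcup_lQ_{ijl}$, and it vanishes elsewhere.

As in Claim 1, the $i$th split on the main branch uses feature $i$. It removes core $i$, the remaining sites $Q_{hji}$, and the first $v_i$ layers, for some $0\le v_i<m$. The sites $Q_{hji}$ that remain before this split are those with $j>v_h$.

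Take $w=w_*-\eps u/\partial_w\theta$ with $u\in[0,1]$. Adding weight $\eps^2z$ of prevalence $\theta_*+O(\eps)$ to core $i$ lowers $\theta$ by $\eps\kappa_iz+O(\eps^2)$. Up to $O(\eps^2)$, the prevalence of the large child depends only on $i$. So the average of $\theta$ while layer $j$ is moved to the small child equals
$$
\theta_*+\eps\Bigl(\lambda_{ij}-u+\sum_{h<i}v_hm^{-h}\Bigr)+O(\eps^2),
$$
where $\lambda_{ij}$ does not depend on $u$, on the $v_h$, or on the numbers $\tau$. Set $\tau_{ij}=\lambda_{ij}-jm^{-i}$. By Lemma \ref{lem:theta}(1), moving layer $j$ changes the gain by a positive multiple of
$$
u-\sum_{h<i}v_hm^{-h}-jm^{-i}+O(\eps).
$$
If $u=(q+\frac12)m^{-d}$ with $0\le q<m^d$ and $\eps$ is small, it follows by induction that $v_i$ is the $i$th digit of $u$ in base $m$. These $m^d$ weights give different trees.
\end{proof}

\begin{corollary}\label{cor:length}
For the entropy and the Gini impurity, the largest number of greedy trees on the class weight path of a dataset with at most $n$ weighted points is $2^{\Theta(n)}$. For a fixed number $d$ of features, it is $\Omega(n^d)$ and $O(n^{2d+1})$.
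\end{corollary}

\begin{proof}
The upper bounds are Proposition \ref{prop:upper}. For the exponential lower bound, apply Theorem \ref{thm:dichotomy} to the identity circuit. The test points reach pure leaves, so different labels come from different trees. The remaining bound is Proposition \ref{prop:fixed}.
\end{proof}

\section{Some Remarks on the Scope of the Results}\label{sec:remarks}

Sections \ref{sec:compare} and \ref{sec:capacity} also apply to one numerical feature along which the prevalence strictly increases, since its trees are exactly the cut vectors. In that setting every threshold responds to the class weight in the direction that a single split suggests. Theorem \ref{thm:dichotomy} shows that no choice of impurity function makes predictions monotone in the weight on arbitrary features, unless the splits ignore the weight altogether. Already for the circuit that negates one bit, raising the weight of Class 1 turns a positive prediction into a negative one. For the identity circuit, a single dataset of $O(m)$ points produces all $2^m$ labelings of $m$ test points within an arbitrarily short interval of weights.

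These are worst-case statements. The exponential lower bound needs points of very different weights, as the bound $O(n^6)$ in Proposition \ref{prop:upper} shows, and the hardness proof uses such weights as well. With unit weights, duplicating points in Theorem \ref{thm:dichotomy} still realizes any prescribed sequence of $2^r$ labelings, using a number of points polynomial in $2^r$ and $m$.

Two quantitative questions remain. We have shown that the count $(k-1)(n-k)+1$ is attained only for $k=2$, and we do not know its true order when $k$ is large. We also do not know the exact exponent, between $d$ and $2d+1$, in Corollary \ref{cor:length}.

\end{document}
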